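\documentclass[12pt]{article}

\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}{Condition}
\newcommand{\ep}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\conpr}{\stackrel{p}{\rightarrow}}
\newcommand{\cond}{\stackrel{d}{\rightarrow}}

\begin{document}

\title{Elementary proofs for the empirical process in Mallows distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Samworth and Johnson showed that, for a population with finite support, the
Mallows distance between the empirical and true distributions has an explicit
limit law at rate $n^{1/4}$. We derive this theorem directly from the
definition of the distance, by counting the mass that must cross each gap in
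the support. The only theorem quoted in the proof is the multivariate central
limit theorem. We also give a short proof of their theorem on the hazard
function, which replaces a Hardy inequality and a stability theorem for maxima
by a single estimate, and repairs one step of the original argument.
\end{abstract}

\section{Introduction and main results}
\label{section:intro}

The Mallows, or Wasserstein, distance measures the least cost of rearranging
one distribution into another. Gaps in the support make such rearrangement
expensive, and so slow the convergence of an empirical distribution to its
population.

\begin{definition}
\label{def:mallows}
Let $r \geq 1$, and let $F$ and $G$ be distribution functions with finite
$r$th absolute moments. Their Mallows distance is
\[
d_r(F,G) = \inf \bigl(\ep|X-Y|^r\bigr)^{1/r},
\]
the infimum being over all couplings, that is, pairs $(X,Y)$ with $X \sim F$
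and $Y \sim G$.
\end{definition}

Let $X_1,\ldots,X_n$ be an independent sample from $F$, and write
$\hat{F}_n(x) = n^{-1}\sum_{i=1}^n \I_{\{X_i \leq x\}}$. For sufficiently
regular densities, $d_2(\hat{F}_n,F)$ is of order $n^{-1/2}$; see
\citet{CH1990} and \citet{dB2000}. The main theorem of \citet{SJ2004}, their
Theorem~2.6, shows that for finitely supported $F$ the order is $n^{-1/4}$,
and identifies the limiting distribution.

We know of two earlier routes to that theorem. The original one is already
short. It starts from the optimality of the quantile coupling
\citep{Major1978}, evaluates the resulting integral on a suitable event from
the graphs of the two quantile functions, and bounds the probability of the
complement by the Dvoretzky--Kiefer--Wolfowitz inequality. The second, due to
\citet{SM2018}, applies to any finite metric space. It uses linear programming
duality, directional Hadamard differentiability and a delta method for
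nonlinear derivatives, and then solves the dual problem on a tree to make the
limit explicit. This is the route extended to countable spaces by
\citet{TSM2019}, and presented in the survey of \citet{dB2025}.

This note makes two contributions.
\begin{enumerate}
\item In Section~\ref{section:limit}, we prove the main theorem, for every
$r \geq 1$, from Definition~\ref{def:mallows} and the central limit theorem.
No quantile functions, optimal transport theorems, duality or concentration
inequalities are needed. Unlike the quantile argument, the proof also gives
the limit law of \citet{SM2018} on trees.
\item In Section~\ref{section:tail}, we prove the other principal theorem of
\citet{SJ2004}, their Theorem~3.2, on the contribution of the sample extremes.
Both of its assertions follow from one estimate, whose hypothesis turns out to
be necessary as well as sufficient.
\end{enumerate}

\section{The limiting distribution of $d_r(\hat{F}_n,F)$ in the discrete case}
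\label{section:limit}

Let $B$ be a Brownian bridge, so that $B$ is centred and Gaussian, with
$\ep\{B(p)B(q)\} = p(1-q)$ for $0 \leq p \leq q \leq 1$. We write
$a^+ = \max(a,0)$ and $a^- = \max(-a,0)$. The following is Theorem~2.6 of
\citet{SJ2004} when $r=2$, and their Corollary~2.7(b) in general.

\begin{theorem}
\label{thm:discrete}
Suppose that $F$ is concentrated on $x_1 < \ldots < x_m$, with mass $p_j > 0$
at $x_j$, and put $q_j = p_1 + \ldots + p_j$. Then, for each $r \geq 1$,
\[
n^{1/(2r)} d_r(\hat{F}_n,F) \cond
\biggl(\,\sum_{j=1}^{m-1} |B(q_j)|\,(x_{j+1}-x_j)^r\biggr)^{1/r}
\]
as $n \rightarrow \infty$.
\end{theorem}

\begin{proof}
Put $e_j = \hat{F}_n(x_j) - q_j$, with $e_0 = e_m = 0$, and let
\[
S_n = \sum_{j=1}^{m-1} |e_j|\,(x_{j+1}-x_j)^r.
\]
First hold the sample fixed. Given any coupling $X \sim F$,
$Y \sim \hat{F}_n$, let $C_j$ be the event that the gap $(x_j,x_{j+1})$ lies
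between $X$ and $Y$. Then
$\pr(C_j) \geq |\pr(Y \leq x_j) - \pr(X \leq x_j)| = |e_j|$. Since
$(a+b)^r \geq a^r + b^r$ for $a,b \geq 0$,
\begin{equation}
\label{eq:lower}
\ep|X-Y|^r = \ep\biggl(\,\sum_{j=1}^{m-1}(x_{j+1}-x_j)\I_{C_j}\biggr)^r
\geq \sum_{j=1}^{m-1}(x_{j+1}-x_j)^r\,\pr(C_j) \geq S_n.
\end{equation}
To attain this bound, start from $F$. For each $j < m$, send mass $e_j^+$ from
$x_{j+1}$ to $x_j$ and mass $e_j^-$ from $x_j$ to $x_{j+1}$, and leave the
rest in place. This defines a joint law for the origin $X$ and destination
$Y$, provided that no point sends more than it has:
\begin{equation}
\label{eq:enough}
e_{j-1}^+ + e_j^- \leq p_j \qquad \text{for } j = 1,\ldots,m.
\end{equation}
Under this law, $\pr(Y \leq x_j) = q_j + e_j^+ - e_j^- = \hat{F}_n(x_j)$ and
$\ep|X-Y|^r = S_n$. Thus $d_r^r(\hat{F}_n,F) = S_n$ whenever
(\ref{eq:enough}) holds.

Now let the sample be random. The indicators $\I_{\{X_1 \leq x_i\}}$ and
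$\I_{\{X_1 \leq x_j\}}$ have covariance $q_i(1-q_j)$ for $i \leq j$, so the
central limit theorem gives
$n^{1/2}(e_j)_{j=1}^{m-1} \cond \bigl(B(q_j)\bigr)_{j=1}^{m-1}$. In
particular each $e_j \conpr 0$, so (\ref{eq:enough}) holds with probability
tending to one. Hence $n^{1/(2r)}d_r(\hat{F}_n,F)$ has the same limit law as
$(n^{1/2}S_n)^{1/r}$, and by continuity this is the law stated.
\end{proof}

The identity $d_r^r(\hat{F}_n,F) = S_n$ on an event of high probability, and
the final appeal to the central limit theorem, are as in \citet{SJ2004}. Some
such appeal is to be expected, since for $m=2$ the theorem is the
de~Moivre--Laplace limit for the absolute deviation of a binomial variable.
The saving lies in obtaining the identity without a theory of optimal
couplings.

The ideas used for this are familiar when $r=1$, where the identity holds
without restriction; see \citet{Vallender1974} for the line and \citet{EM2012}
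for trees. Explicit optimal couplings for $d_1$ on trees appear in
\citet[Theorem~6]{MP2019}, and \citet{Kloeckner2013} counts the mass crossing
each edge of a tree to compute $d_r$ on ultrametric spaces. The point here is
that raising the cost to a power $r>1$ only penalises moves across several
gaps, and under (\ref{eq:enough}) no such moves are needed.

The ordering of the support is not essential. Let $P$ give positive mass to
each vertex of a finite rooted tree, let $\hat{P}_n$ be the empirical measure,
and define $d_r$ using path length. For a vertex $v$ other than the root, let
$\ell_v$ be the length of the edge to its parent, let $T_v$ consist of $v$ and
its descendants, and put $e_v = \hat{P}_n(T_v) - P(T_v)$. Taking $C_v$ to be
the event that exactly one of $X$ and $Y$ lies in $T_v$, the calculation in
(\ref{eq:lower}) gives $d_r^r(\hat{P}_n,P) \geq \sum_v |e_v|\ell_v^r$. Once
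$\sum_v|e_v|$ is at most the smallest mass of $P$, we attain this bound by
sending $e_v^+$ to $v$ from its parent and $e_v^-$ in the opposite direction.
Therefore
\[
n^{1/(2r)}d_r(\hat{P}_n,P) \cond \Bigl(\sum_v |Z_v|\,\ell_v^r\Bigr)^{1/r},
\]
where $Z$ is centred Gaussian with
$\ep(Z_uZ_v) = P(T_u \cap T_v) - P(T_u)P(T_v)$. This is Theorem~5(a) of
\citet{SM2018}.

\section{The hazard function and the sample extremes}
\label{section:tail}

We now consider the absolutely continuous case, where limit theorems for
$n^{1/2}d_2(\hat{F}_n,F)$ require control of the tails. Write
$\bar{F} = 1-F$, $F^{-1}(p) = \inf\{x: F(x) \geq p\}$ and
$I = \{x : 0 < F(x) < 1\}$.

\begin{definition}
If $F$ has density $f$, its two-sided hazard function is given on $I$ by
$h(x) = f(x)/\bar{F}(x)$ for $x \geq F^{-1}(1/2)$, and by $h(x) = f(x)/F(x)$
otherwise.
\end{definition}

The next two conditions come from \citet{dB2000}, and are numbered as in
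\citet{SJ2004}.

\begin{condition}
\label{cond:extremes}
Both
\[
L_n = n\int_0^{1/n}\bigl(\hat{F}_n^{-1} - F^{-1}\bigr)^2\,dp
\quad \text{and} \quad
R_n = n\int_{1-1/n}^1\bigl(\hat{F}_n^{-1} - F^{-1}\bigr)^2\,dp
\]
tend to zero in probability.
\end{condition}

\begin{condition}
\label{cond:integral}
With the integrand taken to be infinite where $f$ vanishes,
\[
\int_I \frac{F(x)\bar{F}(x)}{f(x)}\,dx < \infty.
\]
\end{condition}

The result below is Theorem~3.2 of \citet{SJ2004}, except that we do not need
$f$ to be continuous. We prove it after Lemma~\ref{lemma:increments}.

\begin{theorem}
\label{thm:hazard}
Let $F$ have a density. Then Condition~\ref{cond:extremes} holds under either
of the following hypotheses:
\begin{enumerate}
\item[(a)] $h(x) \rightarrow \infty$ as $|x| \rightarrow \infty$ in $I$
(nothing being required at a finite endpoint of $I$);
\item[(b)] Condition~\ref{cond:integral}.
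\end{enumerate}
\end{theorem}

The original proof, used again in \citet[Theorem~1]{SJ2005}, bounds $R_n$ by a
deterministic term and a random one. These are treated by a Hardy inequality
and by Theorem~4.1.2 of \citet{Galambos1978} respectively. We estimate $R_n$
in one piece, using the nondecreasing function
\[
Q(t) = F^{-1}(1-e^{-t}), \qquad t > 0.
\]
This change of scale is standard for order statistics, and \citet{BT2012} use
it together with the hazard function. The hypothesis of the next lemma is a
quantile form of the condition of \citet{Gnedenko1943} for stability of the
sample maximum; compare \citet[Lemma~4]{Fresen2011}. We use no result from
these papers.

\begin{lemma}
\label{lemma:increments}
For any distribution function $F$, if $Q(t+1) - Q(t) \rightarrow 0$ as
$t \rightarrow \infty$, then $R_n \conpr 0$.
\end{lemma}

\begin{proof}
Let $\omega(t) = \sup_{u \geq t}\{Q(u+1)-Q(u)\}$, which decreases to zero.
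Covering the interval between $u,v > 0$ by unit steps gives
\[
|Q(u) - Q(v)| \leq (1+|u-v|)\,\omega(u \wedge v).
\]
We may take $X_i = Q(E_i)$, where the $E_i$ are independent standard
exponential variables. If $M_n = \max_{i \leq n}E_i$, then
$\hat{F}_n^{-1} = Q(M_n)$ on $(1-1/n,1)$. For $n \geq 2$, the substitution
$p = 1-e^{-s}/n$ yields
\begin{align}
R_n &= \int_0^\infty \bigl\{Q(M_n) - Q(\log n + s)\bigr\}^2e^{-s}\,ds
\label{eq:Rn} \\
&\leq \omega(M_n \wedge \log n)^2
\int_0^\infty \bigl(1 + |M_n - \log n| + s\bigr)^2e^{-s}\,ds. \nonumber
\end{align}
Now $M_n - \log n = O_p(1)$, because for each $x$ and all large $n$,
\[
\pr(M_n - \log n \leq x) = (1-e^{-x}/n)^n \rightarrow \exp(-e^{-x}).
\]
So the first factor in the bound is $o_p(1)$, and the second is $O_p(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hazard}]
Replacing each $X_i$ by $-X_i$ preserves both hypotheses and interchanges
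$L_n$ and $R_n$, so it suffices to verify the hypothesis of
Lemma~\ref{lemma:increments}. If $Q$ is bounded above, then it converges and
we are done. Otherwise, put $a = Q(t)$ and $b = Q(t+1)$, so that
$a \rightarrow \infty$ as $t \rightarrow \infty$. Since $F$ is continuous,
$\bar{F}(a) = e^{-t}$ and $\bar{F}(b) = e^{-t-1}$. Thus, for $t > \log 2$,
\[
\int_a^b h(x)\,dx = \log\bar{F}(a) - \log\bar{F}(b) = 1.
\]
Under (a), it follows that $b-a \leq 1/\inf_{x \geq a}h(x) \rightarrow 0$.
Under (b), the Cauchy--Schwarz inequality and the fact that $F(a) \geq 1/2$
give
\[
(b-a)^2 \leq \int_a^b h(x)\,dx \int_a^b \frac{dx}{h(x)}
\leq 2\int_a^\infty \frac{F(x)\bar{F}(x)}{f(x)}\,dx \rightarrow 0. \qedhere
\]
\end{proof}

\citet{SJ2004} obtain case (b) by asserting that integrability of $1/h$ forces
$h(x) \rightarrow \infty$. This is correct when $f$ is monotone in the tails,
as it is in their application: in the right-hand tail we then have
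$1/h(x+u) \geq 1/h(x) - u$ for $u \geq 0$, so
$\int_x^\infty 1/h \geq 1/\{2h(x)^2\}$. It can fail otherwise. For example,
consider the symmetric distribution with
$\bar{F}(x) = \frac{1}{2}\exp(-\int_0^x h)$ for $x \geq 0$, where
\[
\frac{1}{h(x)} = \frac{1}{1+x^2} + \sum_{k=1}^\infty\bigl(1-2^k|x-k|\bigr)^+.
\]
It has a positive, continuous density, and all its moments are finite because
$h \geq 1/2$. The function $1/h$ is integrable, so
Condition~\ref{cond:integral} holds, yet $h(k) < 1$ for every positive integer
$k$. The proof above covers such cases.

We close by showing that the hypothesis of Lemma~\ref{lemma:increments} cannot
be weakened.

\begin{proposition}
For any distribution function $F$, if $R_n \conpr 0$, then
$Q(t+1) - Q(t) \rightarrow 0$ as $t \rightarrow \infty$.
\end{proposition}

\begin{proof}
Let $\delta_n = Q(\log n + 3) - Q(\log n + 1)$. By monotonicity,
$|Q(M_n) - Q(\log n + s)| \geq \delta_n/2$ either for all $s \in (0,1)$ or for
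all $s > 3$. Hence (\ref{eq:Rn}) gives $R_n \geq e^{-3}\delta_n^2/4$, and so
$\delta_n \rightarrow 0$. Finally, for $t \geq 1$ and
$n = \lfloor e^{t-1} \rfloor$, we have
$[t,t+1] \subseteq [\log n + 1,\log n + 3]$, so that
$Q(t+1) - Q(t) \leq \delta_n$.
\end{proof}

\end{document}
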